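# Polynomial-Size Assured Neural Network Architectures for Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a Rectified Linear Unit (ReLU) neural network (NN) must be in order to be assured of controlling a nonlinear system to a specification. The known general answers are exponential in the state dimension. We show that polynomial size suffices for every Lipschitz system whose vector field can be evaluated efficiently, provided the network reads the time as well as the state. First, every feedback law computable in polynomial *memory*, however long it takes, is reproduced in closed loop by a polynomial-size network, from every initial state. Second, for finite-horizon specifications no reference controller is needed: a randomized polynomial-time algorithm outputs a network that, from any given initial state, is δ-optimal with overwhelming probability. Its size is polynomial in the dimensions, the size of the model, the Lipschitz constant and log(1/δ). We assume no convexity, smoothness, controllability or complexity conjecture. The network has no memory; it uses very small motions of the plant as a register. This requires exponentially fast switching, which cannot be removed from the first result unless PSPACE ⊆ P/poly.

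## I. Introduction

Before an NN controller for a safety-critical system is trained, its architecture must be chosen. If no weights for that architecture satisfy the specification, training cannot succeed. Ferlez and Shoukry [1] call an architecture *assured* when suitable weights are guaranteed to exist. They construct one whenever some Lipschitz controller Ψ meets the specification with a robustness margin δ at sampling period τ. It accommodates

$$
n!\,\lceil \mathrm{ext}(X)/\eta+2\rceil^{n}\ \text{ affine pieces},\qquad \eta\propto \delta\,e^{-(K_x+2K_uK_{\rm cont})\tau}, \tag{1}
$$

where $n$ is the state dimension, $\mathrm{ext}(X)$ is the extent of the state set, and $K_x,K_u,K_{\rm cont}$ are Lipschitz constants. They close by asking for more compact assured architectures.

The bound (1) comes from approximating Ψ uniformly, and uniform approximation of Lipschitz functions has exponential cost [3]. A small model of the plant does not appear to help. Choosing a good input can be computationally hard even for a simple plant, whereas a small network is easy to evaluate.

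However, a specification constrains trajectories, and a trajectory can be much harder to compute than the controller that generates it. We use this gap to obtain assured architectures of polynomial size under three conditions:

*(i)* the vector field is Lipschitz and has an efficiently evaluable model, such as an identified ReLU network;

*(ii)* either a reference controller or the specification can be evaluated in polynomial memory; and

*(iii)* the network acts in continuous time and reads a clock.

The plant is given, may have a single input, and receives no additional states. The network moves one linear functional of the state back and forth on a very small scale. These motions evaluate the reference controller and leave the state where the network outputs the result. They take a negligible fraction of the time, so the plant is not slowed down.

Our contributions are as follows.

*I.* A polynomial-time compilation of any polynomial-memory feedback into a ReLU controller, valid from all initial states (Theorem 1). For such reference controllers, it replaces (1) by a polynomial in the dimensions, the description sizes, the Lipschitz constants, τ and $\log(1/\delta)$ (Corollary 1).

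*II.* A randomized polynomial-time synthesis of nearly optimal ReLU controllers from the plant and specification alone (Theorem 2).

*III.* A proof that, unless PSPACE ⊆ P/poly, the first result fails without the clock and fails at polynomial sampling rates (Proposition 1).

These are results about what an architecture can do. The controllers tolerate only exponentially small noise, and we do not propose them for implementation. The setting also differs from [1], which treats clock-free controllers and data of unlimited complexity.

### A. Related Work

The closest work is [1] and its precursor [2]. Li and You [4] obtain closed-loop guarantees for model predictive control from the optimal approximation rates of [3]; their sizes are also exponential in the dimension. Polynomial bounds are known under structural hypotheses, such as favorable compositional structure [5] or an explicit formula for the value function [6]. For succinctly described Markov decision processes, small optimal policies do not exist in general under standard complexity assumptions [7], [8]. Theorem 2 shows that deterministic continuous-time control behaves differently.

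Differential equations can simulate polynomial-memory computation [9]–[11]. In those results the whole vector field is designed for the purpose. Here it is prescribed, and it must carry out a control task while it computes. The idea of buying computation time with redundant actions appears in work on compact plans [12], where the plan generator has its own memory and the plan becomes longer.

We borrow several tools. Lemma 4 adapts the evaluation of formulas by order-preserving programs of Barrington, Lu, Miltersen and Skyum [13]. That a clock and a very small register suffice for PSPACE is due to Cai and Furst [14]. Shifted grids go back to Kolmogorov [15], and digit extraction by networks appears in [16]. Section V uses the patchy feedbacks of Ancona and Bressan [17], whose near-optimality is studied in [18], [19]. We add random priorities to control their sensitivity, and use an argument from [20] to store these priorities compactly.

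## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the max-norm, $|\cdot|$ for the Euclidean norm, and $\langle z\rangle$ for the distance from a real number $z$ to $\mathbb Z$. Powers of two may have negative exponents. Each occurrence of $\mathrm{poly}(s)$ denotes some polynomial in $s$.

### B. Dynamical Model

The plant is $\dot x=f(x,u)$, with $t\in[0,1]$, inputs in $U=[-1,1]^m$ and initial states in $X=[-1,1]^n$. We assume

$$
\|f\|\le1,\qquad \|f(x,u)-f(x',u')\|\le K(\|x-x'\|+\|u-u'\|),
$$

where $K\ge1$ is a power of two. A Lipschitz system with inputs in $U$ and horizon τ takes this form after saturating $f$ outside the reachable set and rescaling time and state. Then $K=O(1+\tau(K_x+K_u))$.

**Definition 1 (Size).** A function has *size* $s$ if a program of length at most $s$ evaluates it to within $2^{-b}$, at arguments with $b$ binary places, in time bounded by a fixed polynomial in $s+b$. It has *space size* $s$ if this bound is imposed on memory instead of time. A plant has size $s$ if $f$ has size $s$ and $n,m,\log_2K\le s$.

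Programs are Turing machines, and they need only handle states with $\|x\|\le4$. All later polynomials depend only on the fixed one. For example, a ReLU network whose description has $s$ bits has size $O(s)$.

**Definition 2 (Run).** Let $\kappa(x,t)\in U$ be a feedback and let $\epsilon\le1/2$. An *ε-run* of κ is a Lipschitz curve $y$ with $y(0)\in X$ such that, for some measurable $\hat y$ and almost all $t$,

$$
\|\hat y(t)-y(t)\|\le\epsilon,\qquad \|\dot y(t)-f(y(t),\kappa(\hat y(t),t))\|\le\epsilon .
$$

Thus a run is a closed-loop trajectory with small disturbances and measurement errors. Every run is 2-Lipschitz.

### C. ReLU Neural Network Architectures

A *clocked ReLU controller* is a feedforward ReLU network $\mathcal N(x,t)$ with an affine output layer and values in $U$. Its architecture is its list of layer widths. Since $\mathcal N$ is Lipschitz, it has a unique closed-loop trajectory $\zeta_{x_0\mathcal N}$ from each $x_0$.

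### D. Digital Feedback

**Definition 3.** A *digital feedback of size* $s$ is a map $\kappa(x,t)\in U\cap2^{-s}\mathbb Z^m$ that depends only on the truncations of $x$ and $t$ to $s$ binary places, and is computed by a program of length at most $s$ using at most $s$ bits of memory. It is *fast* if the program also halts within $s$ steps.

A digital feedback may be discontinuous and may take exponential time. We use four standard facts.

- **(F1)** From a program, its input and a memory bound given in unary, one can construct in polynomial time a Boolean formula φ such that the program outputs 1 exactly when $\forall y_1\exists y_2\cdots\forall y_{d-1}\exists y_d\,\phi(y)$ holds [21].
- **(F2)** Nondeterministic polynomial memory equals deterministic polynomial memory [22].
- **(F3)** Systems of rational linear inequalities in two integer unknowns can be solved in polynomial time [23].
- **(F4)** A polynomial-time computation can be converted, in polynomial time, into a circuit of NOR gates [24].

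## III. Problem Formulation: Polynomial-Size Architectures for Control

**Problem 1 (Emulation).** Find an architecture of size $\mathrm{poly}(s)$ that can reproduce the closed-loop behavior of any digital feedback of size $s$, on any plant of size $s$, from all initial states.

The next proposition explains condition *(iii)*.

**Proposition 1.** *For each $n\ge2$ there are a linear single-input plant of size $\mathrm{poly}(n)$ and a 1-Lipschitz controller Ψ of space size $\mathrm{poly}(n)$ with the following property. Unless PSPACE ⊆ P/poly, neither of the following can reproduce all trajectories of Ψ to within $1/2$, using networks described by $\mathrm{poly}(n)$ bits:*

*(a) a network that does not read the clock;*

*(b) a clocked network whose output is sampled and held at $\mathrm{poly}(n)$ equally spaced times.*

*Proof.* Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and take $\dot y=0$, $\dot z=u$. Let $\Psi=\pm\min(1,\min_i|y_i|)$, with the plus sign exactly when the sign pattern of $y$ belongs to a fixed PSPACE-complete language. This function is 1-Lipschitz. From $(y,0)$ with $y\in\{\pm1\}^{n-1}$, it gives $z(1)=\pm1$ according to membership.

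In case (a), $z$ solves a scalar autonomous equation, so $z(1)$ has the sign of $\mathcal N(y,0)$. In case (b), $z(1)$ can be computed exactly in polynomial time. Either way, the language has polynomial-size circuits. ∎

In particular, under the same assumption, Problem 1 cannot be solved by approximating Ψ uniformly.

## IV. Polynomial-Size ReLU Architectures for Controlling Nonlinear Systems

**Theorem 1 (ReLU Architecture for Control).** *For all $n,m\le s$ there are a fully connected architecture of width and depth $\mathrm{poly}(s)$ and a number $\eta=2^{-\mathrm{poly}(s)}$ with the following property.*

*Given a plant of size $s$ and a digital feedback κ of size $s$, one can compute in time $\mathrm{poly}(s)$ the weights of a clocked ReLU controller $\mathcal N$ with this architecture, such that every η-run of $\mathcal N$ is uniformly within $2^{-s}$ of a $2^{-s}$-run of κ with the same initial state.*

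In particular, the conclusion holds for $\zeta_{x_0\mathcal N}$ for every $x_0\in X$.

**Corollary 1.** *Let the plant have size $s$. Let $\Psi:\mathbb R^n\to U$ be $K_{\rm cont}$-Lipschitz with space size $s$, and suppose $K,K_{\rm cont},\log_2(1/\delta)\le s$. Then a clocked ReLU controller of size $\mathrm{poly}(s)$ satisfies*

$$
\|\zeta_{x_0\mathcal N}(t)-\zeta_{x_0\Psi}(t)\|<\delta\qquad\text{for all }x_0\in X,\ t\in[0,1].
$$

*Proof.* Let κ evaluate Ψ to $b$ binary places, and apply Theorem 1 with size parameter $\mathrm{poly}(s+b)\ge b$. Each resulting run $y$ of κ satisfies $\|\dot y-f(y,\Psi(y))\|=O(s^22^{-b})$. Grönwall's inequality multiplies this by at most $e^{K(1+K_{\rm cont})}$, so $b=\mathrm{poly}(s)$ suffices. ∎

**Remark 1.** Suppose that Ψ also satisfies the hypotheses of [1], with the period normalized to one: it is δ,τ positively invariant on a compact subset of $X$, and it meets a specification by abstract disturbance simulation with margin δ. Reset the clock at each sampling instant. Every sampled transition of $\mathcal N$ is then a δ-perturbed transition of Ψ. The relation that certifies Ψ therefore certifies $\mathcal N$, over an infinite horizon.

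### A. Proof Sketch of Theorem 1

The proof has three steps.

*Step 1) A network can implement any fast feedback.* It extracts digits and evaluates a circuit. Shifted grids ensure that every trajectory is read correctly most of the time (Lemma 3).

*Step 2) A fast feedback can move a scalar by an amount that is hard to compute.* Order-preserving motions on the line evaluate a quantified Boolean formula (Lemma 5). This yields only a small fraction of the plant's speed.

*Step 3) Such weak steering is enough to select any input.* The feedback lays out moving lanes, each labeled with an input and traveling at nearly the speed that this input produces. Step 2 keeps the scalar in the correct lane (Lemma 6).

Steps 2 and 3 turn κ into a fast feedback, and Step 1 turns that into a network.

### B. Proof of Theorem 1, Step 1: Networks Implement Fast Feedback

**Lemma 1.** *Let $x$ be a 2-Lipschitz curve starting in $X$, and let $p$ be measurable with $\|p-x\|\le\epsilon/2$. Define the defect $\mathsf d=\dot x-f(x,\kappa(p,t))$. Suppose $[0,1]$ is partitioned into intervals of length at most $1/(2K)$, on each of which the mean of $\|\mathsf d\|$ is at most $\epsilon/2$. Then $x$ is within $\epsilon/2$ of an ε-run of κ with the same initial state.*

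*Proof.* Let $\bar{\mathsf d}$ be the mean of $\mathsf d$ on the current interval, and put $e(t)=\int_0^t(\mathsf d-\bar{\mathsf d})$. Then $e$ vanishes at the endpoints of the intervals, so $\|e\|\le\epsilon/(2K)$. The curve $y=x-e$ satisfies $\dot y=f(x,\kappa(p,t))+\bar{\mathsf d}$. It is therefore an ε-run with $\hat y=p$. ∎

We use the following schedule twice. Given powers of two $Q\ge1$ and $r\le1/K$, put $h=r/(8Q^2)$. *Epoch* $k$ is $[kh,(k+1)h)$, and epochs are grouped into consecutive *windows* of $Q$ epochs each. In epoch $k$, put $q=k\bmod Q$ and use the grid $r(\mathbb Z+q/Q)$ in every coordinate. Let $p_k(x)$ be the lower corner of the grid cell containing $x$.

An epoch is *clean* for a curve if every coordinate of the curve stays more than $r/(4Q)$ from that epoch's grid.

**Lemma 2.** *For a 2-Lipschitz curve, all but at most $n$ epochs in each window are clean.*

*Proof.* During a window, a coordinate ranges over an interval of length at most $r/(4Q)$. The closed $r/(4Q)$-neighborhood of this interval contains at most one point of $(r/Q)\mathbb Z$. Each coordinate therefore spoils at most one value of $q$. ∎

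**Lemma 3.** *Theorem 1 holds for fast digital feedbacks.*

*Proof.* Put $\epsilon=2^{-s}$. Use the schedule with $r=\epsilon/(4K)$ and the least power of two $Q\ge16n/\epsilon$. Set $\eta=\epsilon h/32$.

Suppose $z\in[0,1)$ is at distance at least λ from $2^{-b}\mathbb Z$. Its first $b$ digits are obtained exactly by iterating

$$
\text{digit}=\mathrm{ReLU}\Big(\tfrac{z-1/2}{\lambda}\Big)-\mathrm{ReLU}\Big(\tfrac{z-1/2}{\lambda}-1\Big),\qquad z\leftarrow2z-\text{digit}.
$$

In this way, after affine rescaling, the network extracts $k$ from $t$ and then $p_k(\hat x)$ from the measurement $\hat x$. We choose λ so that both are exact whenever $t$ is at least η from $h\mathbb Z$ and each coordinate of $\hat x$ is at least η from the grid.

The network then evaluates $\kappa(p_k(\hat x),kh)$ by (F4), using $\mathrm{NOR}(a,b)=\mathrm{ReLU}(1-a-b)$, and clips the result to $U$. Since $h\le2^{-s}$, this value is $\kappa(p_k(\hat x),t)$. Padding embeds the network in a fully connected architecture that depends only on $n,m,s$.

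Consider an η-run and put $p(t)=p_k(\hat x(t))$. In a clean epoch the output equals $\kappa(p(t),t)$, except within η of the epoch's endpoints. The mean defect in each window is therefore at most

$$
\eta+2(n/Q+2\eta/h)\le\epsilon/2 .
$$

Also $\|p-x\|\le r+\eta\le\epsilon/2$, so Lemma 1 applies. ∎

### C. Proof of Theorem 1, Step 2: Computing with One Scalar

Steps 2 and 3 concern a scalar system whose data may depend on a parameter string of length $\mathrm{poly}(s)$. Call a rational quantity *fast* if a program computes it from the parameter and its arguments in polynomial time. Call it *slow* if it has $\mathrm{poly}(s)$ bits and a program computes it in polynomial memory. Our controllers will use the programs of slow quantities, but never their values.

Fix a power of two $R$ with $32\le R\le2^{\mathrm{poly}(s)}$, and let $A=\{0,\dots,R-1\}$. Let $g:A\to[-1,1]$ be fast, with $g(0)=0$, and put $I=[\min g,\max g]$.

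A *rule* is a map $\alpha(z,t)\in A$; we say that it *plays* the letter $\alpha(z,t)$. A *$(\nu,\eta)$-motion* is a Lipschitz function $z$ such that, for some measurable $\hat z$ and almost all $t$,

$$
|\dot z-g(\alpha(\hat z,t))|\le\nu,\qquad |\hat z-z|\le\eta .
$$

The initial value is arbitrary. Rescaling $z$ and $t$ by the same factor preserves ν and rescales η.

Our rules use $t$ only to identify the current phase and to subtract a moving frame. All phase boundaries have $\mathrm{poly}(s)$ binary places. A truncated clock therefore identifies the phase exactly, and its error in the frame can be counted as part of $\hat z-z$.

For distinct integers $i,j$, the *sweep* $S(i,j)$ sends every integer between $i$ and $j$, inclusive, to $j$. It fixes all other integers.

**Lemma 4.** *For a slow bit $\mathsf b$, there are $d=\mathrm{poly}(s)$ and a list of $3\cdot2^d-2$ maps whose composition sends $0$ to $(d+1)\mathsf b$. Each map is the identity or a sweep within $\{0,\dots,d+1\}$. The entry at a given position in the list is fast.*

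*Proof.* We have $\mathrm{NOR}(\mathrm{NOR}(a,b),\mathrm{NOR}(a',b'))=(a\vee b)\wedge(a'\vee b')$. By (F1), $\mathsf b$ is therefore the value of a complete binary NOR tree of depth $d$ with fast leaves.

For a node $v$ of height $k$ and integers with $|i-j|=k+1$, we construct a list $\Pi(v;i,j)$. It fixes $j$ and all integers not between $i$ and $j$. It sends $i$ to $j$ if $v$ is true, and fixes $i$ otherwise.

For a leaf, use $S(i,j)$ or the identity. For a node with children $v_0,v_1$, let $j'$ be the neighbor of $j$ on the side of $i$, and apply in order

$$
S(i,j'),\quad \Pi(v_0;j',i),\quad \Pi(v_1;j',i),\quad S(j',j).
$$

The point $i$ first moves to $j'$. If either child is true, it returns to $i$ and stays there. Otherwise it ends at $j$.

The required list is $\Pi(\text{root};0,d+1)$. The lengths satisfy $\ell_0=1$ and $\ell_k=2\ell_{k-1}+2$. Any entry is found by descending the tree and evaluating at most one leaf. ∎

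**Lemma 5 (Weak Steering).** *Let ν be a power of two with $2^{-\mathrm{poly}(s)}\le\nu\le1/16$, and let $\bar g\in I/R$ be slow. There are a fast rule on $[0,1]$ and $\eta=2^{-\mathrm{poly}(s)}$ such that every $(\nu^2/2,\eta)$-motion satisfies*

$$
|z(1)-z(0)-\bar g|\le4\nu .
$$

The disturbance tolerance does not depend on the program for $\bar g$. This will prevent a circular choice of parameters.

*Proof.* In parts (a) and (b), suppose that the available speeds are $\pm1$, the disturbance is at most ν, and the measurement error is at most $1/8$.

*(a) Executing a map.* Let $F:\mathbb Z\to\mathbb Z$ be nondecreasing, with $F\circ F=F$ and $|F(i)-i|\le\ell$. To *execute* $F$, choose speed $+1$ if $F(\mathrm{round}(\hat z))>\hat z$ and $-1$ otherwise, for a time of at least $\ell/(1-\nu)$. We claim that, for every integer $i$,

$$
z_{\rm start}\le i+\tfrac14\ \Rightarrow\ z_{\rm end}\le F(i)+\tfrac14,\qquad
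z_{\rm start}\ge i-\tfrac14\ \Rightarrow\ z_{\rm end}\ge F(i)-\tfrac14. \tag{2}
$$

Put $j=F(i)$ and $i^+=\max(i,j)$. Then $F=j$ on all integers in $[j,i^+]$. Hence $\dot z\le-(1-\nu)$ whenever $j+1/8<z<i^++3/8$. This proves the first implication, and the second is symmetric.

*(b) Two speeds.* Let $\theta\in[-1,1]$ be slow. For $j=1,\dots,1/\nu$, let $\mathsf b_j=1$ exactly when $j\le(1+\theta)/(2\nu)$. Apply Lemma 4 to these bits, with a common $d$. Let $P$ be the least power of two with $\nu P\ge6(d+1)2^d$, and put $L=(1-2\nu)P$.

Extend the sweeps so that they commute with translation by $2L$. Let $G$ also commute with this translation, with $G=L$ on $\{1,\dots,2L\}$. All these maps are nondecreasing and idempotent.

Cycle $j$ lasts for time $P$ and uses the coordinate $z-(j-1)L$. It executes each map in the list for $\mathsf b_j$ for time $2(d+1)$. It then executes $G$ for the remaining time, which is at least $(1-\nu)P\ge L/(1-\nu)$.

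Since $G(0)=-L$ and $G(d+1)=L$, the maps of cycle $j$ move every point of $(j-1)L+2L\mathbb Z$ by $(2\mathsf b_j-1)L$. The $1/\nu$ cycles together move every point of $2L\mathbb Z$ by $L\Sigma$, where $|\Sigma-\theta/\nu|\le2$.

Any initial value lies between two consecutive points of $2L\mathbb Z$. Applying (2) to these two points gives

$$
|z(P/\nu)-z(0)-\theta P/\nu|\le(2L+\tfrac14)+2L+(P-L)/\nu\le7P .
$$

So the mean velocity is within $7\nu$ of θ.

*(c) General speeds.* Write $R\bar g=\sum_a\lambda_ag(a)$ with slow $\lambda_a\in[0,1]$. A single nonzero term, at a maximizer or minimizer of $g$, suffices. Divide $[0,1]$ into $R$ equal slots, indexed by $a$.

If $|g(a)|<\nu$, play 0 throughout slot $a$. Otherwise use the coordinate $2z/g(a)-t$. In this coordinate the letters $a$ and 0 have speeds $+1$ and $-1$, and the disturbance is at most ν. Apply (b), rescaled to the slot, with $\theta=2\lambda_a-1$.

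In both cases the mean of $\dot z$ over the slot is within $4\nu$ of $\lambda_ag(a)$. Averaging over the slots proves the bound. All scale factors lie between $2^{-\mathrm{poly}(s)}$ and $2^{\mathrm{poly}(s)}$, so $\eta=2^{-\mathrm{poly}(s)}$ suffices. ∎

### D. Proof of Theorem 1, Step 3: From Weak Steering to Full Authority

**Lemma 6.** *Let $a^*\in A$ be slow. There are a fast rule on $[0,1]$ and $\eta=2^{-\mathrm{poly}(s)}$ with the following property. If $\max|g|\ge1/R$, then along every $(R^{-55},\eta)$-motion the rule plays $a^*$ for a total time of at least $1-4/R$.*

*Proof.* If $\max|g|<1/R$, set the slow quantities defined below to zero, so that the rule is still defined. Now assume $\max|g|\ge1/R$. Put

$$
V=R^5,\qquad w=R^{-18},\qquad \nu=R^{-27},\qquad \ell=R^{-32}.
$$

We work on $[0,RV]$ and rescale at the end. Take $\eta\le R^{-23}$ small enough for every use of Lemma 5, and note that $R^{-55}\le\nu^2/2$.

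The rule performs $R-1$ rounds and then plays 0. Each round is a *ride* of duration $V$ followed by a *reset* of duration $4R^2$.

*1) Lanes.* Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $2V$. It has at most $4V^2$ elements, spaced at least $1/(4V^2)>2R^{-11}$ apart. Define a continuous increasing map $\varphi:[0,1]\to[0,1]$ as follows:

- within $R^{-16}$ of $t_0\in\mathcal F$, put $\varphi(t)=t_0+(t-t_0)/R$;
- at distance at least $R^{-11}$ from $\mathcal F$, put $\varphi(t)=t$;
- on the remaining intervals, interpolate affinely. The slope there lies in $[1,1+R^{-4}]$.

By (F3), the nearby fraction can be found in polynomial time, so φ is fast.

For each integer $v$ with $|v|\le V$, *lane* $v$ is the curve $z_v(t)=v\varphi(t/V)$, where $t\in[0,V]$ is time within the ride. Its *label* is $v\bmod R$. Every lane starts and ends at an integer.

A *crossing zone* is a maximal time interval on which $t/V$ is less than $R^{-16}$ from $\mathcal F$. Outside the crossing zones, for $v\ne v'$,

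$$
\langle z_v(t)-z_{v'}(t)\rangle\ge\operatorname{dist}(\varphi(t/V),\mathcal F)\ge R^{-17}>2w . \tag{3}
$$

Consider the interval

$$
I^*=(1-1/R)\,g(a^*)+I/R^2 .
$$

It has length at least $R^{-3}$, and it lies in $I$ because $0\in I$. Choose a slow integer $v^*\equiv a^*\pmod R$ with $v^*/V$ within $R^{-4}$ of the midpoint of $I^*$. Then $v^*/V\in I^*$, so $|v^*|\le V$. Moreover,

$$
\dot z_{v^*}\in I/R\ \text{ in the crossing zones},\qquad \dot z_{v^*}\in I^*\ \text{ outside them}. \tag{4}
$$

*2) The ride.* Divide the ride into steps of length ℓ. There are three kinds.

- In a step whose interior contains an endpoint of a crossing zone, play 0. There are at most $8V^2$ such steps.
- In a step inside a crossing zone, apply Lemma 5 with $\bar g=v^*/(VR)$.
- Every other step is *free*. Let $t_0$ be its initial time. For the first $(1-1/R)\ell$ time units, called the *hold*, play the label of the lane $v$ with $\langle\hat z-z_v(t_0)\rangle\le w$, or play 0 if there is none. For the remaining time, apply Lemma 5 with the $\bar g$ for which $(1-1/R)g(a^*)+\bar g/R$ equals the mean of $\dot z_{v^*}$ over the step.

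The lane in the hold is unique by (3), and finding it is fast by (F3). Both values of $\bar g$ are slow and lie in $I/R$ by (4).

Put $e=z-z_{v^*}$. Over any step, $e$ changes by at most $3\ell$. Over a step inside a crossing zone, its net change is at most $5\nu\ell$.

Suppose a free step starts with $\langle e\rangle\le3w/4$. Since $3w/4+2\ell+\eta\le w$, the whole hold plays $a^*$. The net change of $e$ is then again at most $5\nu\ell$. These bounds sum over a ride to at most

$$
24V^2\ell+5\nu V\le R^{-21}.
$$

Call a ride *good* if $\langle z\rangle\le w/2$ at its start **or** at its end. We claim that in a good ride every hold plays $a^*$, and $\langle z\rangle$ has net change at most $R^{-21}$.

If the condition holds at the start, this follows by induction over the steps. If it holds at the end, use backward induction. A step that ends with $\langle e\rangle\le w/2+R^{-21}$ began with $\langle e\rangle\le w/2+R^{-21}+3\ell\le3w/4$, so the bounds just summed apply to that step too.

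*3) The reset.* Use one slot of duration $4R$ for each $a\in A$. If $|g(a)|<1/R$, play 0. Otherwise call the slot *active*. In an active slot, play 0 when $\operatorname{sgn}(g(a))\,\hat z$ lies in $[0,w/4]$ modulo 1, and play $a$ elsewhere.

Consider an active slot, and assume by symmetry that $g(a)>0$. Then $\dot z\ge-R^{-55}$ always. Modulo 1, we also have

$$
|\dot z|\le R^{-55}\ \text{ on }(\eta,\,w/4-\eta),\qquad \dot z\ge\tfrac1{2R}\ \text{ on }(w/4+\eta,\,1-\eta).
$$

So if the slot starts with $\langle z\rangle>w/4+\eta$, it ends with $\langle z\rangle\le\eta+4R^{-54}\le R^{-22}$. If it starts with $\langle z\rangle\le w/5$, it increases $\langle z\rangle$ by at most $R^{-22}$.

An inactive slot moves $z$ by at most $R^{-22}$, and at least one slot is active. Consequently:

- a reset that starts with $\langle z\rangle>w/2$ ends with $\langle z\rangle\le R^{-21}$;
- a reset that starts with $\langle z\rangle\le w/8$ increases $\langle z\rangle$ by at most $R^{-21}$.

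*4) At most one ride is not good.* A ride that is not good ends with $\langle z\rangle>w/2$. The next reset brings $\langle z\rangle$ down to $R^{-21}$. After that, $\langle z\rangle$ grows by at most $2R^{-21}$ per round. At the ends of all later rides and resets it is therefore at most $2R^{-20}\le w/8$, so all later rides are good.

The steps that are not free occupy at most a fraction $4V^2(2R^{-16}+2\ell/V)\le1/R$ of a ride. Hence $a^*$ is played for at least a fraction $(1-2/R)(1-1/R)^2\ge1-4/R$ of the total time. ∎

### E. Proof of Theorem 1

Put $\epsilon=2^{-s}$. Choose the least powers of two satisfying

$$
Q\ge16n/\epsilon,\qquad R\ge\max\{16Q^{2n}/\epsilon,\ 2^{m(s+2)}\},
$$

and use the schedule of Step 1 with $r=R^{-55}/K$. List $U\cap2^{-s}\mathbb Z^m$ as $u_0,\dots,u_{R-1}$, with repetitions, so that $a\mapsto u_a$ is fast.

*Choosing the scalar.* For $0\le q<Q$, let

$$
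\xi_q=Q^{-n}(1,q,\dots,q^{n-1}).
$$

Its entries sum to at most $1/4$. For every $\mathbf d\ne0$,

$$
|\xi_q\cdot\mathbf d|\ge Q^{-2n}\|\mathbf d\|\quad\text{for all but at most $n-1$ values of }q. \tag{5}
$$

Otherwise, the polynomial with coefficient vector $\mathbf d$ would be smaller than $Q^{-n}\|\mathbf d\|$ in absolute value at $n$ of these integers. Each Lagrange basis polynomial on those nodes has coefficients of absolute value at most $Q^{n-1}$. Interpolation would give $\|\mathbf d\|<(n/Q)\|\mathbf d\|$, a contradiction.

*A fast feedback $\kappa'$.* In epoch $k$, given a measurement $\hat x$, compute $p=p_k(\hat x)$. Let $\tilde f$ be a computed approximation of $f$ with error at most $r$. With $(p,k)$ as the parameter string, put

$$
g(a)=\xi_q\cdot\big(\tilde f(p,u_a)-\tilde f(p,u_0)\big),\qquad z=\xi_q\cdot\big(x-(t-kh)\tilde f(p,u_0)\big).
$$

Let $a^*$ be the least index with $u_{a^*}=\kappa(p,kh)$. Then $g$ is fast and $a^*$ is slow.

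The feedback $\kappa'$ applies the rule of Lemma 6, rescaled to the epoch, to the measured value of $z$. It outputs $u_a$ when the rule plays $a$. It reads its arguments to $b=\mathrm{poly}(s)$ places. We choose $b$ so that all phases are resolved, and so that $4\cdot2^{-b}$ is below both $r/(4Q)$ and the rescaled measurement tolerance of that rule. Then $\kappa'$ is a fast digital feedback of some size $s'=\mathrm{poly}(s)$, with $s'\ge b>s$.

*Its runs.* Let $x$ be a $2^{-s'}$-run of $\kappa'$. In a clean epoch, $p$ is constant and $\|x-p\|\le r$. While $u_a$ is applied,

$$
|\dot z-g(a)|\le\tfrac14(2^{-s'}+Kr+r)\le R^{-55}.
$$

Thus $z$ is a motion with the tolerances of Lemma 6. Fix a window, let $\bar x$ be the state at its start, and put $\mathbf d_a=f(\bar x,u_a)-f(\bar x,u_0)$. We bound the defect relative to κ in two cases.

If $\|\mathbf d_a\|\le\epsilon/8$ for all $a$, the choice of input hardly matters. The defect is at most $2^{-s'}+\epsilon/4+2Kr\le\epsilon/2$ throughout the window.

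Otherwise, fix $a$ with $\|\mathbf d_a\|>\epsilon/8$. By Lemma 2 and (5), all but at most $2n$ epochs in the window are clean and satisfy

$$
|g(a)|\ge Q^{-2n}\epsilon/8-2Kr\ge1/R .
$$

In each such epoch, Lemma 6 shows that the input equals $\kappa(p,t)$ except for a fraction $4/R$ of the time. The mean defect is at most

$$
2^{-s'}+2(2n/Q+4/R)\le\epsilon/2 .
$$

In every epoch $\|p-x\|\le2r\le\epsilon/2$. By Lemma 1, $x$ is within $\epsilon/2$ of an ε-run of κ.

Finally, apply Lemma 3 to $\kappa'$. Every η-run of the resulting network is within $2^{-s'}\le\epsilon/2$ of a $2^{-s'}$-run of $\kappa'$. Both approximations preserve the initial state, and all programs and weights were constructed in polynomial time. ∎

## V. Extension: ReLU Architectures Without a Reference Controller

### A. Problem Formulation

Let $c(x,t)$ be $K$-Lipschitz. For a curve $x(\cdot)$, define

$$
J_t(x(\cdot))=\max_{t\le t'\le1}c(x(t'),t').
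$$

Let $\mathcal V(x,t)$ be the infimum of $J_t$ over trajectories that start at $x$ at time $t$ and use measurable inputs.

The condition $J_0\le0$ expresses time-varying state constraints, such as avoiding obstacles and ending in a target. A $K$-Lipschitz terminal cost $G$ is the case $c=G(x)-K(1-t)$, with $2K$ as the Lipschitz constant.

**Problem 2 (Synthesis).** Given only $f$ and $c$, find a polynomial-size controller with $J_0(\zeta_{x_0\mathcal N})\le\mathcal V(x_0,0)+\delta$.

Such a controller meets the specification whenever any input meets it with margin δ.

Some initial states must be excepted, whatever the size of the network. For $\dot x=u$ and terminal cost $-|x|$, we have $\mathcal V(\cdot,0)\le-1$. By continuity, every Lipschitz feedback takes some $x_0\in[-1,1]$ to $x(1)=0$.

### B. ReLU Architectures for Nearly Optimal Control

**Theorem 2.** *For all $n,m\le s$ there is an architecture of width and depth $\mathrm{poly}(s)$ with the following property. Let the plant have size $s$, let $K\le s$, and let $c$ have space size $s$. A randomized algorithm running in time $\mathrm{poly}(s)$ outputs a clocked ReLU controller $\mathcal N$ with this architecture such that, for every $x_0\in X$,*

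$$
\Pr\big[J_0(\zeta_{x_0\mathcal N})\le\mathcal V(x_0,0)+2^{-s}\big]\ge1-2^{-s}.
$$

**Remark 2.** Fix any probability measure on $X$. Apply the theorem with $s^2+3s+1$ in place of $s$, followed by a union bound and Markov's inequality. With probability at least $1-2^{-s}$, a single network is $2^{-s}$-optimal from **all** initial states with $s$ binary places, and from all others outside a set of measure $2^{-s}$.

The algorithm does not determine whether the specification is feasible, so there is no conflict with the hardness of that question.

By Theorem 1, it suffices to construct a digital feedback whose runs are nearly optimal. The difficulty is that a discontinuous feedback may switch exponentially often, and each switch may amplify errors. Random priorities will reduce the number of switches to a polynomial.

Below, $B$ denotes constants of size $2^{\mathrm{poly}(s)}$ that do not depend on $r$. By Grönwall's inequality, $\mathcal V$ is $B$-Lipschitz.

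**Lemma 7.** *Let $r=2^{-\mathrm{poly}(s)}$ be a power of two. There are a power of two $\Delta=2^{-\mathrm{poly}(s)}$ and $N\le(5n/r)^n$ plans $(\gamma_j,u_j)$, computable in polynomial memory, such that:*

1. *every point of $X$ is within Euclidean distance $r/2$ of some $\gamma_j(0)$;*
2. *$\gamma_j$ is continuous, $u_j$ and $\dot\gamma_j$ are constant between consecutive multiples of Δ, and $|\dot\gamma_j-f(\gamma_j,u_j)|\le r$;*
3. *$|J_t(\gamma_j)-\mathcal V(\gamma_j(t),t)|\le Br$ for all $t$.*

The proof is in the Appendix.

*1) The feedback.* Put $D_j(x,t)=e^{-(nK+2)t}|x-\gamma_j(t)|$, and let $\mathcal L_u$ denote the time derivative along $\dot x=f(x,u)$. Property 2 gives

$$
\mathcal L_{u_j}D_j\le r-2D_j\le-r/2\qquad\text{whenever }D_j\ge3r/4. \tag{6}
$$

Give each plan a radius $\rho_j$, uniform on $2^b$ equally spaced points of $[r,2r)$. Give it also a priority $\pi_j$, uniform on $\{0,\dots,2^b-1\}$. We obtain the radii and the priorities by evaluating two independent random polynomials of degree less than $k'$ over the field with $2^b\ge N$ elements. Each family is then $k'$-wise independent, and together they are specified by $2bk'$ bits.

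*Tube* $j$ is the set $\{D_j\le\rho_j\}$. By (6), it is forward invariant under $u_j$. Rank the tubes by priority, breaking ties by index.

The feedback κ tests numerically which tubes contain the measured state. It applies $u_j(t)$ for the highest-ranked tube that passes the test, and 0 if none does. With the random bits stored in its program, κ is a digital feedback of polynomial size.

Put $k=\lceil\log_2(N+1)\rceil+s+2$. We choose parameters in the order $r,\beta,b,k',\epsilon$. Here β is a margin defined next, and ε is the accuracy of the tests and of the runs. The letter $C$ denotes constants of size $2^{\mathrm{poly}(s)}$ that may depend on $r$, but not on the later parameters.

*2) Nominal trajectories.* Fix $x_0$. For each list $\mathbf j=(j_0,\dots,j_a)$ of distinct indices, we define a trajectory $y_{\mathbf j}$ from $x_0$. The trajectory $y_{(j_0)}$ uses $u_{j_0}$. For $i\notin\mathbf j$, put

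$$
T_{\mathbf j,i}(\rho)=\min\{t\in[0,1]:D_i(y_{\mathbf j}(t),t)\le\rho\},
$$

with value 2 if the set is empty, and abbreviate $T_{\mathbf j,i}=T_{\mathbf j,i}(\rho_i)$. The trajectory $y_{(\mathbf j,i)}$ follows $y_{\mathbf j}$ until the switching time $T_{\mathbf j,i}$, and uses $u_i$ afterwards.

Call the radii *generic* if $|D_i(x_0,0)-\rho_i|>\beta$ for all $i$, and the following hold whenever $a\le k$ and $i\notin\mathbf j$:

- **(G1)** $T_{\mathbf j,i}(\rho_i-\beta^3)-T_{\mathbf j,i}(\rho_i+\beta^3)\le\beta^2$.
- **(G2)** If $T_{\mathbf j,i}\in(0,1]$, then it is more than β away from $\Delta\mathbb Z$, from the switching times of $y_{\mathbf j}$, and from every $T_{\mathbf j,i'}$ with $i'\ne i$.

For generic radii, define the *itinerary* as follows. Let $j_0$ be the highest-ranked tube containing $x_0$ at time $t_0=0$. Given $\mathbf j=(j_0,\dots,j_a)$, let $j_{a+1}$ minimize $T_{\mathbf j,i}$ over the tubes ranked above $j_a$, and let $t_{a+1}$ be the minimum. Stop if there is no such tube with $T_{\mathbf j,i}\le1$, or after $k$ switches.

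No tube ranked above $j_a$ has been met by time $t_a$. Hence $t_{a+1}>t_a+\beta$ by (G2). The trajectory $y$ of the whole itinerary is the *nominal trajectory*.

**Lemma 8.** *There are $\beta=2^{-\mathrm{poly}(s)}$ and $b,k'=\mathrm{poly}(s)$, independent of $x_0$, such that with probability at least $1-2^{-s}$ the radii are generic and the itinerary has fewer than $k$ switches.*

*Proof.* *Genericity.* Take $k'\ge k+2$ and $2^{-b}\le\beta^3$. For fixed $\mathbf j,i,i'$, each condition involves at most $k+2$ radii, which are therefore independent. Fix all of them except $\rho_i$.

The condition at time zero excludes an interval of length $2\beta$. For (G1), the function $T_{\mathbf j,i}(\cdot)$ is monotone with values in $[0,2]$. At most $2\beta^{-2}$ violating radii can therefore be pairwise more than $2\beta^3$ apart. So the violating radii are covered by $2\beta^{-2}$ intervals of length $4\beta^3$.

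For (G2), if $T=T_{\mathbf j,i}\in(0,1]$, then $\rho_i=D_i(y_{\mathbf j}(T),T)$. The right side is $C$-Lipschitz in $T$, so each forbidden time excludes an interval of radii of length $C\beta$.

There are at most $C$ conditions, because $N^k=2^{\mathrm{poly}(s)}$. Genericity thus fails with probability at most $C\beta$.

*Switches under independent priorities.* Fix generic radii, and suppose first that the priorities are fully independent. Reveal a tube's priority when the nominal trajectory first meets that tube. Use index order at time zero, and also for any tubes left at the end.

The next index to be revealed depends only on priorities already revealed. So the revealed values are independent and uniform. If they are distinct, each switch sets a new record in this sequence.

In a random permutation, position $i$ is a record with probability $1/i$, independently of the other positions. Thus $\mathbb E\,2^{\#\text{records}}=\prod_{i\le N}(1+1/i)=N+1$. The probability of $k$ switches is at most $(N+1)2^{-k}+N^22^{-b}$.

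*Switches under limited independence.* Fix an itinerary with $k$ switches, together with the priorities of its members. The event that it occurs constrains each remaining priority separately. So the event of $k$ switches is a disjoint union of at most $(N2^b)^{k+1}$ events of the form $\bigcap_i\{\pi_i\in A_i\}$.

Passing to $k'$-wise independence changes the probability of such an event by at most $4e^{-k'/6}$; compare [20]. To see this, put $\sigma=\sum_i\Pr[\pi_i\notin A_i]$. The Bonferroni bounds of orders $k'-1$ and $k'$ are the same for both distributions. If $\sigma\le k'/6$, these two bounds differ by at most $\sigma^{k'}/k'!\le2^{-k'}$. Otherwise, apply this estimate to a subfamily whose sum lies in $(k'/6-1,k'/6]$. Both probabilities are then at most $e^{1-k'/6}+2^{-k'}$.

The total failure probability is at most

$$
C\beta+(N+1)2^{-k}+N^22^{-b}+4(N2^b)^{k+1}e^{-k'/6}.
$$

Choosing β, then $b$, then $k'$ makes each term at most $2^{-s-2}$. ∎

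This proof allows β to be any smaller number of the form $2^{-\mathrm{poly}(s)}$. We take it small compared with $1/C$ for every constant $C$ that occurs below.

**Lemma 9.** *There is $\epsilon=2^{-\mathrm{poly}(s)}$, independent of $x_0$ and of the random choices, such that on the event of Lemma 8 every ε-run of κ from $x_0$ stays within $\beta^4$ of the nominal trajectory.*

The proof is in the Appendix.

*Proof of Theorem 2.* Work on the event of Lemma 8. Between $t_a$ and the next switch, $y$ lies in tube $j_a$. During that time, $c(y(t),t)\le J_{t_a}(\gamma_{j_a})+Br$.

At $t_{a+1}$, the nominal trajectory lies in both tubes $j_a$ and $j_{a+1}$. Property 3 of Lemma 7 and the Lipschitz continuity of $\mathcal V$ give

$$
J_{t_{a+1}}(\gamma_{j_{a+1}})\le J_{t_{a+1}}(\gamma_{j_a})+Br\le J_{t_a}(\gamma_{j_a})+Br .
$$

Similarly, $J_0(\gamma_{j_0})\le\mathcal V(x_0,0)+Br$. Therefore

$$
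J_0(y)\le\mathcal V(x_0,0)+(k+1)Br .
$$

Since $k=O(s+n\log(n/r))$, some $r=2^{-\mathrm{poly}(s)}$ makes the last term at most $2^{-s-1}$.

Apply Theorem 1 to κ, with a size parameter $s'=\mathrm{poly}(s)$ such that $2^{-s'}\le\epsilon$. By Lemma 9, $\zeta_{x_0\mathcal N}$ is within $\beta^4+\epsilon$ of $y$. This changes the cost by at most $K(\beta^4+\epsilon)\le2^{-s-1}$.

The algorithm draws the $2bk'$ random bits, writes the program for κ, and compiles it by Theorem 1. It never runs that program, and it takes polynomial time. ∎

## VI. Conclusion

For Lipschitz systems with an efficient model, the exponential size of known assured architectures is a cost of approximating the controller. The control task itself does not require it. A clocked ReLU network of polynomial size can reproduce any polynomial-memory controller, and can solve finite-horizon problems to exponential accuracy outside an exponentially small set of initial states.

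Two questions remain. First, Proposition 1 shows that the saving in neurons is paid for in switching speed, and the exact tradeoff is unknown. Second, Corollary 1 covers infinite horizons but needs a computable reference controller, whereas Theorem 2 needs none but grows with the horizon. We do not know which infinite-horizon specifications admit both advantages.

## Appendix

### A. Proof of Lemma 7

Let θ be the largest power of two not exceeding $r/(4nK)$, and put $\Delta=\theta^2$. Let $\tilde f$ and $\tilde c$ be computed approximations of $f$ and $c$, with error at most Δ, coordinates in $\Delta\mathbb Z$, and $\|\tilde f\|\le1$.

Form a graph whose nodes are pairs $(x,t)\in\Delta^2\mathbb Z^n\times(\Delta\mathbb Z\cap[0,1])$, with edges

$$
(x,t)\longrightarrow(x+\Delta\tilde f(x,u),\,t+\Delta),\qquad u\in U\cap\Delta\mathbb Z^m .
$$

Let $W(x,t)$ be the minimum, over paths from $(x,t)$ to time 1, of the largest value of $\tilde c$ on the path. One can test whether $W$ is at most a given threshold by guessing the path one edge at a time. By (F2), $W$ is computable in polynomial memory.

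Start one plan at each point of a dyadic grid in $X$ with mesh in $(r/(2n),r/n]$. At each node, take the first input whose successor minimizes $W$, and interpolate linearly. This uses polynomial memory and gives properties 1 and 2. Every tail of a plan is optimal in the graph, so $J_t(\gamma_j)=W(\gamma_j(t),t)+O(K\Delta)$ at the nodes.

Applying $u_j$ to the true plant and using Grönwall's inequality gives $\mathcal V(\gamma_j(t),t)\le J_t(\gamma_j)+Br$.

For the converse, take any trajectory $x$ starting at a node, and cut time into blocks of length θ. On a block starting at $t_0$, the mean velocity is within $2K\theta$ of the convex hull of $\{f(x(t_0),u):u\in U\cap\Delta\mathbb Z^m\}$.

By Carathéodory's theorem, a point of this hull is a convex combination of $n+1$ of these vectors. Round the weights to multiples of θ with sum one, and allocate the $1/\theta$ edges of the block accordingly. The error $E$ between the resulting path and $x$ satisfies

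$$
E_{\rm next}\le(1+K\theta)E+O(nK\theta^2).
$$

Points inside a block, or in a final incomplete block, add an error of $O(\theta)$. The path therefore stays within $Br$ of $x$, which gives $W\le\mathcal V+Br$.

This proves property 3 at the nodes. Between nodes, both $J_t(\gamma_j)$ and $\mathcal V(\gamma_j(t),t)$ change by at most $B\Delta$. ∎

### B. Proof of Lemma 9

Let $x$ be an ε-run from $x_0$. For some $\epsilon_1=C\epsilon\ge\epsilon$, tube $i$ passes the test when $D_i(x(t),t)\le\rho_i-\epsilon_1$, and fails it when $D_i(x(t),t)\ge\rho_i+\epsilon_1$.

Put $E_a=(C_0/\beta^2)^a\epsilon_1$, where $C_0$ is a sufficiently large constant of type $C$. Choose ε so that $E_{k+1}\le\beta^4$. Since $k=\mathrm{poly}(s)$, this permits $\epsilon=2^{-\mathrm{poly}(s)}$.

We show by induction that there is a time $t'_a\in[t_a,t_a+E_a]$ such that

$$
|x-y|\le E_a\ \text{ on }[0,t'_a],\qquad D_{j_a}(x(t'_a),t'_a)\le\rho_{j_a}-2\epsilon_1 . \tag{7}
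$$

For $a=0$, take $t'_0=0$ and use genericity at time zero. Now assume (7), and write $\mathbf j=(j_0,\dots,j_a)$.

*Following a tube.* While the run uses $u_{j_a}$, Grönwall's inequality gives $|x-y_{\mathbf j}|<E$ for some $E=CE_a\ge\epsilon_1$. Also, (6) keeps $D_{j_a}(x,t)\le\rho_{j_a}-2\epsilon_1$. Each $D_i$ is 1-Lipschitz in $x$. By continuity, the run therefore continues to use $u_{j_a}$ as long as

$$
D_i(y_{\mathbf j}(t),t)\ge\rho_i+2E\quad\text{for every tube $i$ ranked above }j_a. \tag{8}
$$

If the itinerary ends at $j_a$, these tubes have $T_{\mathbf j,i}=2$. By (G1), they satisfy $D_i(y_{\mathbf j}(t),t)>\rho_i+\beta^3$ on all of $[0,1]$. Then (8) holds until time 1, and the lemma follows.

*Approaching a switch.* Otherwise, put $i=j_{a+1}$, $T=t_{a+1}$ and $\phi(t)=D_i(y_{\mathbf j}(t),t)$. By (G2), the inputs $u_{j_a},u_i$ and the velocity $\dot\gamma_i$ are constant within β of $T$.

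By (G1), φ falls from $\rho_i+\beta^3$ to $\rho_i-\beta^3$ over an interval of length at most $\beta^2$ containing $T$. So $\phi'\le-2\beta$ somewhere in that interval. Consider the set

$$
\Omega=\{(x,t):|t-T|\le\beta^2,\ |x-y_{\mathbf j}(t)|\le\beta^2\}.
$$

On Ω we have $D_i\ge3r/4$, and $\mathcal L_{u_{j_a}}D_i$ varies by at most $C\beta^2\le\beta$. Together with (6), this gives

$$
\mathcal L_{u_{j_a}}D_i\le-\beta,\qquad \mathcal L_{u_i}D_i\le-\beta\qquad\text{on }\Omega. \tag{9}
$$

It follows that $\phi\ge\rho_i+2E$ up to time $T^-=T-2E/\beta$. Before $T-\beta^2$ this is a consequence of (G1), and afterwards of (9).

By (G1) and (G2), every other tube $i'$ ranked above $j_a$ satisfies $D_{i'}(y_{\mathbf j}(t),t)\ge\rho_{i'}+\beta^3$ up to time $T+\beta/2$. Hence (8) holds up to $T^-$. Note that $T^->t'_a$, because $T>t_a+\beta$. At time $T^-$ we have $D_i(x,T^-)\le\rho_i+CE/\beta$.

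*Completing the switch.* Put $T^+=T+C_1E/\beta^2$, where $C_1$ is a large constant of type $C$. All speeds are bounded. For $C_0$ large enough, the run therefore stays within $E_{a+1}\le\beta^4$ of both $y_{\mathbf j}$ and $y$ on $[T^-,T^+]$, and $T^+\le T+E_{a+1}$. In particular, the run stays in Ω, and every tube $i'$ as above fails the test.

Tube $j_a$ still passes the test on this interval. Indeed, $y_{\mathbf j}$ has used $u_{j_a}$ since time $t_a<T-\beta$, so (6) gives $D_{j_a}(y_{\mathbf j}(t),t)\le\rho_{j_a}-r\beta/4$.

The input on $[T^-,T^+]$ is thus always $u_{j_a}$ or $u_i$. By (9), $D_i(x(t),t)$ decreases at rate at least $\beta/2$, however the input alternates between them. For $C_1$ large enough, $D_i(x(T^+),T^+)\le\rho_i-2\epsilon_1$. This proves (7) for $a+1$, with $t'_{a+1}=T^+$. ∎
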